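# A one-period proof of the averaging theorem for PWM-induced signal injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Surroop, Combes, Martin and Rouchon on PWM-induced signal injection. It concerns a smooth, exponentially stable, unsaturated control loop run through triangular-carrier PWM of period $\varepsilon$, with the ripple removed from the feedback. The state then equals the ideal state plus an explicit ripple, up to $\mathcal O(\varepsilon^2)$ uniformly in time. We show that the symmetry of the carrier makes the error over one period $\mathcal O(\varepsilon^3)$, and we sum these errors using stability. The proof needs no change of coordinates and no averaging theory.

## I. Introduction

Signal injection obtains information about a system from its response to a fast oscillation of the input. It comes from the sensorless control of electric motors [1]. Combes et al. [2] gave it a general form, in which the output ripple provides a "virtual measurement". Surroop et al. [3] then showed that Pulse Width Modulation (PWM) already supplies a suitable oscillation.

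Their method rests on a second-order averaging result, [3, Theorem 1], which the smooth theory does not cover because PWM is discontinuous in the control. Their proof, the only one we know of, reworks [4, chapter 2]. It introduces two weak notions of regularity, applies and inverts a near-identity transformation, computes the transformed vector field to second order, and extends Besjes' lemma. For the explicit time dependence in the error estimate and for the passage to infinite time, it refers to [4] and [2].

This paper proves the same theorem, including those last two points, from Taylor's formula and Gronwall's lemma. The plant is

$$\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{1}$$

with scalar input and output, and the input is applied through PWM with a triangular carrier of small period $\varepsilon$. Section II observes that, for a constant input, the PWM signal is even about the middle of each period, while the ripple is odd and vanishes at both ends. Section III deduces that the second-order error terms cancel over a period. For a smooth, exponentially stable, unsaturated loop, the theorem then follows from one scalar recursion.

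The ideas have precedents. For a constant input, a PWM period is a step of Strang's symmetric splitting [5], [6], and we follow the usual passage from local to global error for such schemes. What must be added is control of the switching instants, which here depend on the state. The same symmetry underlies the practice of sampling currents in the middle of a PWM cycle, see e.g. [7]. One-period maps of piecewise-linear converters are compared with averaged models in [8].

On the averaging side, Lehman and Bass [9] treat feedback PWM through integral equations and give a ripple estimate. Iannelli et al. [10] obtain an $\mathcal O(\varepsilon)$ error for dithered discontinuous systems. The recent nonsmooth second-order theory of [11] keeps the near-identity transformation, and is aimed at continuous nonlinearities such as $\min$ and $\max$.

The following notation is used below.

- $t_k:=k\varepsilon$ and $I_k:=[t_k,t_{k+1}]$. On a given $I_k$, the midpoint is $t_*$, and $\tau:=t-t_*$. "Even" and "odd" refer to $\tau$.
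- $\langle\varphi\rangle:=\frac1\varepsilon\int_{I_k}\varphi(t)\,dt$. It vanishes when $\varphi$ is odd.
- $\mathcal O(\varepsilon^j)$, written $\mathcal O_\infty(\varepsilon^j)$ in [3], is a quantity bounded by a constant times $\varepsilon^j$ for small $\varepsilon$. The constant and the threshold on $\varepsilon$ depend only on the bounds assumed in Section III-A, and never on $t$ or $k$.

## II. The PWM signal over one period

The modulator of [3], with range $[-u_m,u_m]$, compares its input with a triangular carrier $c$. On $I_k$, the carrier and the output are

$$c(t)=u_m\Bigl(\frac{4|\tau|}{\varepsilon}-1\Bigr),\qquad \mathcal M\bigl(u,\tfrac t\varepsilon\bigr)=u_m\operatorname{sign}\bigl(u-c(t)\bigr). \tag{2}$$

Any value in $[-1,1]$ may be taken for $\operatorname{sign}0$. For a signal $v$, we write $\mathcal M[v](t):=\mathcal M(v(t),t/\varepsilon)$.

Let $u\in[-u_m,u_m]$ be constant. Then $\mathcal M[u]$ equals $u_m$ for $|\tau|<\varepsilon(u+u_m)/(4u_m)$, and $-u_m$ for larger $|\tau|$. The probing signal $s_0:=\mathcal M-u$ is therefore even with zero mean, so its integral over each half of $I_k$ is zero. Its primitive starting from $t_k$ thus vanishes at $t_*$, is odd, and has zero mean. Hence the zero-mean primitive $s_1$ of $s_0$ in the second argument is given by

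$$\varepsilon s_1\bigl(u,\tfrac t\varepsilon\bigr)=\int_{t_k}^t\bigl(\mathcal M[u](t')-u\bigr)\,dt',\qquad t\in I_k. \tag{3}$$

In particular, $s_1$ is bounded and $s_1(u,0)=0$.

Since $\mathcal M$ is nondecreasing in $u$, any two constants $u,u'$ in the range satisfy $\langle|\mathcal M[u]-\mathcal M[u']|\rangle=|u-u'|$. By (3), $s_1$ is then Lipschitz in $u$. For definiteness we set $s_1:=0$ when $|u|>u_m$; these values will not be met.

## III. Averaging by symmetry

Section III-A states the theorem and its assumptions. Section III-B derives it from a one-period estimate, and then proves that estimate.

### A. Main result

Let $H:=(H_0,H_1)$, where $H_0:=h$ is the actual measurement and $H_1:=\varepsilon h'g$ is the virtual one. A controller with state $\eta$, output map $\alpha$ and dynamics $a$ defines the ideal loop

$$\dot{\bar x}=f(\bar x)+g(\bar x)\,\alpha\bigl(\bar\eta,H(\bar x),t\bigr),\qquad \dot{\bar\eta}=a\bigl(\bar\eta,H(\bar x),t\bigr). \tag{4}$$

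Write $X:=(x,\eta)$ and $U(X,t):=\alpha(\eta,H(x),t)$. In the PWM loop, the controller receives the ripple-corrected measurement

$$\overline H:=H\Bigl(x-\varepsilon g(x)\,s_1\bigl(U(X,t),\tfrac t\varepsilon\bigr)\Bigr)+\mathcal O(\varepsilon^2), \tag{5}$$

where the remainder is any measurable term bounded by a fixed multiple of $\varepsilon^2$. This loop is

$$\dot x=f(x)+g(x)\,\mathcal M\bigl(\alpha(\eta,\overline H,t),\tfrac t\varepsilon\bigr),\qquad \dot\eta=a(\eta,\overline H,t). \tag{6}$$

As in [3], a solution of (6) on $[0,\infty)$ is taken as given. We only need it to be locally absolutely continuous and to satisfy (6) almost everywhere.

We make three assumptions on the data and on the solution $\bar X=(\bar x,\bar\eta)$ of (4) under study. All bounds and constants in them are independent of $\varepsilon$.

- **(A1) Smoothness.** The maps $f,g,H,\alpha,a$ are $C^2$. They and their first two derivatives are bounded, uniformly in $t\ge0$, when the other arguments stay in a bounded set.
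- **(A2) Exponential stability.** $\bar X$ is bounded, and there are $\rho,\lambda>0$ and $K\ge1$ such that every solution $Z$ of (4) with $\|Z(s)-\bar X(s)\|\le\rho$ at some $s\ge0$ satisfies
$$\|Z(t)-\bar X(t)\|\le Ke^{-2\lambda(t-s)}\|Z(s)-\bar X(s)\|\quad\text{for all }t\ge s.$$
- **(A3) No saturation.** $|U|\le u_m$ in the tube $\mathcal T:=\{(\xi,t):t\ge0,\ \|\xi-\bar X(t)\|\le\rho\}$.

**Theorem 1** ([3, Theorem 1]). *Let $X=(x,\eta)$ solve (6) with $X(0)=(x_0,\eta_0)$, and set $u(t):=U(X(t),t)$ and $y(t):=h(x(t))$. Let $\bar X$ solve (4) with $\bar X(0)=\bigl(x_0-\varepsilon g(x_0)s_1(u(0),0),\,\eta_0\bigr)$, and set $\bar u(t):=U(\bar X(t),t)$. Under (A1)–(A3), uniformly in $t\ge0$,*

$$x=\bar x+\varepsilon g(\bar x)\,s_1\bigl(\bar u,\tfrac t\varepsilon\bigr)+\mathcal O(\varepsilon^2), \tag{7a}$$

$$\eta=\bar\eta+\mathcal O(\varepsilon^2), \tag{7b}$$

$$y=H_0(\bar x)+H_1(\bar x)\,s_1\bigl(\bar u,\tfrac t\varepsilon\bigr)+\mathcal O(\varepsilon^2). \tag{7c}$$

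*Remark 1.* Assumptions (A1)–(A3) spell out what [3] assumes informally: the data are sufficiently smooth, the ideal loop is exponentially stable, and the PWM signal has mean $u$, which requires $|u|\le u_m$. If $|\bar u|$ stays below $u_m$ by a fixed margin, (A3) holds after reducing $\rho$. The statement in [3] prints $y:=H(x)$, but its formula and its proof concern $y=h(x)$.

*Remark 2.* Assumption (A2) includes the setting of [2], where $\bar X$ is attracted by an exponentially stable equilibrium. More generally, suppose that a solution $X^\circ$ satisfies (A2) and that $\bar X(t)-X^\circ(t)\to0$, uniformly in $\varepsilon$. For a large fixed $\Theta$, the flow of (4) from time $s$ to time $s+\Theta$ has a differential of norm at most $1/4$ at $X^\circ(s)$. By (A1), it is $1/2$-Lipschitz on a ball of fixed radius about $X^\circ(s)$, which it maps into the corresponding ball about $X^\circ(s+\Theta)$. Iteration gives (A2) for $\bar X$, with Gronwall's lemma covering the intermediate times and the finite transient before $\bar X$ stays within half that radius.

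### B. Proof of Theorem 1

On each period, we compare $X$ with the ideal loop restarted from $X(t_k)$. Let $Z=(z,\zeta)$ be the solution of (4) with $Z(t_k)=X(t_k)$, and let $w(t):=U(Z(t),t)$ be its control. Lemma 1 below shows that, if $\|X(t_k)-\bar X(t_k)\|\le\rho/2$, then

$$x=z+\varepsilon g(z)\,s_1\bigl(w,\tfrac t\varepsilon\bigr)+\mathcal O(\varepsilon^2),\qquad \eta=\zeta+\mathcal O(\varepsilon^2)\qquad\text{on }I_k, \tag{8}$$

$$X(t_{k+1})=Z(t_{k+1})+\mathcal O(\varepsilon^3). \tag{9}$$

We sum the errors (9) with a classical converse Lyapunov function, see [12]. For $\|\xi-\bar X(t_k)\|\le\rho/K$, the solution $Z_\xi$ of (4) with $Z_\xi(t_k)=\xi$ stays in $\mathcal T$, and we set

$$V_k(\xi):=\sup_{t\ge t_k}e^{\lambda(t-t_k)}\|Z_\xi(t)-\bar X(t)\|\ \ge\ \|\xi-\bar X(t_k)\|.$$

Let $T:=(\ln K)/\lambda$. By (A2), no time after $t_k+T$ contributes more than $t_k$ does, so the supremum may be restricted to $[t_k,t_k+T]$. By Gronwall's lemma, $V_k$ is then Lipschitz with constant $\Lambda:=e^{(\lambda+L)T}$, where $L$ is a Lipschitz constant in $\mathcal T$ of the vector field of (4).

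Let $C$ be $\Lambda$ times the constant in (9), and take $\varepsilon$ so small that

$$D:=\frac{C\varepsilon^3}{1-e^{-\lambda\varepsilon}}=\mathcal O(\varepsilon^2)$$

is at most $\rho/(2K)$. We claim that $V_k(X(t_k))$ is defined and at most $D$ for every $k$.

For $k=0$ it is zero, because $s_1(u(0),0)=0$ gives $X(0)=\bar X(0)$. Suppose the claim holds for $k$. Then (9) applies, so both $Z(t_{k+1})$ and $X(t_{k+1})$ lie within $e^{-\lambda\varepsilon}D+C\varepsilon^3=D$ of $\bar X(t_{k+1})$. They are thus in the domain of $V_{k+1}$, and

$$V_{k+1}\bigl(X(t_{k+1})\bigr)\le V_{k+1}\bigl(Z(t_{k+1})\bigr)+C\varepsilon^3\le e^{-\lambda\varepsilon}V_k\bigl(X(t_k)\bigr)+C\varepsilon^3\le D.$$

This proves the claim.

Consequently, on every $I_k$, (8) holds and $\|Z-\bar X\|\le D$. Thus $Z=\bar X+\mathcal O(\varepsilon^2)$ and $w=\bar u+\mathcal O(\varepsilon^2)$, which turns (8) into (7a) and (7b). Expanding $h$ about $\bar x$ gives (7c). ∎

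It remains to prove the one-period estimate.

**Lemma 1.** *In the setting of Theorem 1, if $\|X(t_k)-\bar X(t_k)\|\le\rho/2$, then (8) and (9) hold.*

*Proof.* The right-hand sides of (4) and (6) are bounded in $\mathcal T$. For small $\varepsilon$, both $X$ and $Z$ therefore stay in $\mathcal T$ during $I_k$, and equal $Z(t_*)+\mathcal O(\varepsilon)$. By (A3), $u$ and $w$ take values in $[-u_m,u_m]$. By (A1), $z$ and $w$ have bounded first and second derivatives.

A star denotes evaluation along $Z$ at $t_*$, as in $w_*=w(t_*)$ and $g_*=g(z(t_*))$. Set

$$v:=\alpha(\eta,\overline H,t),\qquad p:=\mathcal M[v],\qquad p_0:=\mathcal M[w_*],\qquad r:=\varepsilon s_1\bigl(w_*,\tfrac t\varepsilon\bigr).$$

Here $v$ and $p$ are the actual input and output of the modulator. By Section II, $p_0$ is even, and $r$ is odd and $\mathcal O(\varepsilon)$. Subtracting the equation for $z$ from the equation for $x$ gives

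$$\dot x-\dot z=g_*(p-w)+R, \tag{10}$$

where

$$R:=f(x)-f(z)+\bigl(g(x)-g(z)\bigr)p+\bigl(g(z)-g_*\bigr)(p-w).$$

*Step 1: the ripple.* We have $X-Z=\mathcal O(\varepsilon)$ and $\overline H=H(z)+\mathcal O(\varepsilon)$. Hence $R$ and $\dot\eta-\dot\zeta$ are $\mathcal O(\varepsilon)$, and $u,v,w$ all equal $w_*+\mathcal O(\varepsilon)$. Lemma 2(a) below, applied to $v$ and the constant $w_*$, gives

$$\langle|p-p_0|\rangle=\mathcal O(\varepsilon). \tag{11}$$

By (3), it follows that $\int_{t_k}^t(p-w)=r(t)+\mathcal O(\varepsilon^2)$. Integrating (10) and $\dot\eta-\dot\zeta$ from $t_k$, we get

$$x-z=g_*r+\mathcal O(\varepsilon^2),\qquad \eta-\zeta=\mathcal O(\varepsilon^2). \tag{12}$$

Since $g$ and $s_1$ are Lipschitz, $\varepsilon g(z)s_1(w,t/\varepsilon)=g_*r+\mathcal O(\varepsilon^2)$. This proves (8).

*Step 2: the controller.* Likewise $\varepsilon g(x)s_1(u,t/\varepsilon)=g_*r+\mathcal O(\varepsilon^2)$, so (5) and (12) give $\overline H=H(z)+\mathcal O(\varepsilon^2)$. Therefore

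$$\dot\eta-\dot\zeta=\mathcal O(\varepsilon^2),\qquad v-w=\mathcal O(\varepsilon^2).$$

The first relation integrates to the $\eta$-component of (9). The second, with both parts of Lemma 2, gives

$$\langle p-w\rangle=\langle\mathcal M[v]-\mathcal M[w]\rangle+\langle\mathcal M[w]-w\rangle=\mathcal O(\varepsilon^2). \tag{13}$$

*Step 3: the cancellation.* By (12) and Taylor's formula,

$$R=f'_*g_*\,r+g'_*g_*\,rp+g'_*\dot z_*\,\tau(p-w_*)+\mathcal O(\varepsilon^2).$$

As $r$ and $\tau$ are $\mathcal O(\varepsilon)$, (11) shows that replacing $p$ by $p_0$ changes the mean of this expression by $\mathcal O(\varepsilon^2)$. The three functions $r$, $rp_0$ and $\tau(p_0-w_*)$ are odd, and their coefficients are constant on $I_k$. Hence $\langle R\rangle=\mathcal O(\varepsilon^2)$. Together with (10) and (13), this yields

$$x(t_{k+1})-z(t_{k+1})=\varepsilon g_*\langle p-w\rangle+\varepsilon\langle R\rangle=\mathcal O(\varepsilon^3),$$

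which completes (9). ∎

The last lemma concerns the modulator alone. Part (a) plays the role of the "slowly-varying in average" property in [3], and of the condition on the amplitude distribution of the dither in [10].

**Lemma 2.** *Let $w:I_k\to[-u_m,u_m]$ be $C^2$, with $\dot w,\ddot w=\mathcal O(1)$. For small $\varepsilon$:*

*(a) if $v$ is measurable and $|v-w|\le\delta$ on $I_k$, then $\langle|\mathcal M[v]-\mathcal M[w]|\rangle\le4\delta$;*

*(b) $\langle\mathcal M[w]-w\rangle=\mathcal O(\varepsilon^2)$.*

*Proof.* Take $\varepsilon$ so small that $|\dot w|\le2u_m/\varepsilon$. By (2), $w-c$ increases on the first half of $I_k$ and decreases on the second, with slope at least $2u_m/\varepsilon$ in absolute value.

(a) The two outputs agree wherever $|w-c|>\delta$. The remaining set has length at most $2\delta\varepsilon/u_m$, and on it they differ by at most $2u_m$.

(b) The function $w-c$ is nonnegative at $t_*$ and nonpositive at both ends of $I_k$. Let $t_*-\ell_-$ and $t_*+\ell_+$ be its zeros on the two halves, with $0\le\ell_\pm\le\varepsilon/2$. The output $\mathcal M[w]$ is $u_m$ between them and $-u_m$ outside, and

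$$\frac{4u_m}{\varepsilon}\ell_\pm-u_m=w(t_*\pm\ell_\pm)=w(t_*)\pm\dot w(t_*)\ell_\pm+\mathcal O(\varepsilon^2).$$

The difference of these two equations gives $\ell_+-\ell_-=\mathcal O(\varepsilon^2)$. Their half-sum then gives

$$\langle\mathcal M[w]\rangle=\frac{2u_m}{\varepsilon}(\ell_++\ell_-)-u_m=w(t_*)+\mathcal O(\varepsilon^2).$$

Finally, $\langle w\rangle=w(t_*)+\mathcal O(\varepsilon^2)$ by Taylor's formula, since $\langle\tau\rangle=0$. ∎

## Conclusion

For a smooth, exponentially stable, unsaturated loop, the averaging theorem of [3] follows from two facts. Over one PWM period, the second-order error terms cancel by symmetry. The remaining $\mathcal O(\varepsilon^3)$ errors are then damped by a factor $e^{-\lambda\varepsilon}$ per period. The proof never differentiates $s_1$ with respect to the control, and it needs no bound on the number of switchings of the actual loop. It does use the symmetry of the triangular carrier, which is the carrier of that theorem. We make no claim about the other modulation schemes suggested in the conclusion of [3].
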